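# The Hamiltonian Inclusion for Non-Convex Velocity Sets: Which Local Minimizers Satisfy It?

Claude

*Autonomous unpublished manuscript*

## Abstract

For non-convex velocity sets, the Hamiltonian inclusion holds at $L^\infty$ local minimizers (Clarke) and can fail at $W^{1,1}$ local minimizers (Vinter). We identify the property of the norm that separates these two cases. The setting is that of integrably bounded velocity sets with a Lipschitz Hamiltonian, and of lower semicontinuous norms lying between the uniform norm and a weighted Lipschitz norm. The velocity sets themselves need not be continuous or measurable. Local minimizers satisfy the Hamiltonian inclusion if the norm is *narrow*, that is, if there is no field of directions along which it controls the $L^1$ norm of the velocity. For every other norm in the class there is a counter-example with one additional state variable. For essentially bounded data, the result applies to the Zygmund norm, whose local minimizers need not even be $W^{1,1}$ local minimizers. For narrow norms we also prove the partially convexified inclusion, provided that the minimizer is normal or that the endpoint constraint set locally has unique nearest points.

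**Keywords:** Optimal Control, Differential Inclusions, Hamiltonian Inclusion, Relaxation, Narrow Operators.

## 1 Introduction

We study the problem

$$
(P)\quad\begin{cases}\text{Minimize } g(x(0),x(1))\\ \text{over absolutely continuous } x:[0,1]\to\mathbb R^n \text{ such that}\\ \dot x(t)\in F(t,x(t))\ \text{ a.e.},\qquad (x(0),x(1))\in C,\end{cases}
$$

whose Hamiltonian is $H(t,x,p)=\sup_{v\in F(t,x)}p\cdot v$. Write $Ex=(x(0),x(1))$. Solutions of the differential inclusion are called $F$-trajectories, and an arc is *feasible* if $Ex\in C$.

Fix a feasible $F$-trajectory $\bar x$, a number $\epsilon>0$ and an integrable function $m\ge1$. Our hypotheses, required for a.e. $t$, all $p$ and all $x,x'\in\bar x(t)+\epsilon\mathbb B$, are:

**(H1):** $g$ is locally Lipschitz, $C$ is closed, $F$ has non-empty closed values, and $H$ is measurable in $t$.

**(H2):** $|H(t,x,p)|\le m(t)|p|$.

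**(H3):** $|H(t,x,p)-H(t,x',p)|\le m(t)|p|\,|x-x'|$.

The customary hypotheses include the following stronger condition, which our main theorem does not use:

**(L):** $F$ is $\mathcal L\times\mathcal B$ measurable and $F(t,x)\subset F(t,x')+m(t)|x-x'|\mathbb B$.

A *multiplier* is a non-zero pair $(\lambda,p)$, with $\lambda\ge0$ and $p$ absolutely continuous, such that

$$
(p(0),-p(1))\in\lambda\,\partial g(E\bar x)+N_C(E\bar x). \tag{T}
$$

The Hamiltonian inclusion and its sharper, partially convexified, form are

$$
(-\dot p(t),\dot{\bar x}(t))\in\operatorname{co}\partial_{x,p}H(t,\bar x(t),p(t))\quad\text{a.e.}, \tag{HI}
$$

$$
-\dot p(t)\in\operatorname{co}\{q\mid (q,\dot{\bar x}(t))\in\partial_{x,p}H(t,\bar x(t),p(t))\}\quad\text{a.e.} \tag{PC}
$$

We call $\bar x$ *normal* if no multiplier with $\lambda=0$ satisfies (HI). Our starting point is the following result, whose first assertion is due to Clarke [6] and whose second is due to Vinter [18, Thm. 4.1].

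**Theorem 1.1.** *Assume (H1), (H2) and (L), and let $\bar x$ be an $L^\infty$ local minimizer. Then some multiplier satisfies (HI). If $\bar x$ is normal, some multiplier with $\lambda=1$ satisfies (PC).*

Ioffe [10] has since extended these Hamiltonian conditions to problems with possibly unbounded velocity sets, still for minimizers in the uniform topology. Vinter [18, Prop. 2.1] showed, by an example in $\mathbb R^3$, that they can fail at $W^{1,1}$ local minimizers. The Euler–Lagrange inclusion behaves differently (see [9], [17, Chap. 7]):

**Theorem 1.2.** *Assume (H1), (H2) and (L), and let $\bar x$ be a $W^{1,1}$ local minimizer. Then some multiplier satisfies $p(t)\cdot\dot{\bar x}(t)=H(t,\bar x(t),p(t))$ and*

$$
\dot p(t)\in\operatorname{co}\{q\mid(q,p(t))\in N_{\operatorname{Gr}F(t,\cdot)}(\bar x(t),\dot{\bar x}(t))\}\quad a.e.
$$

We shall also use the dualization theorem of [16], [9], [1]. It states that if $F(t,\cdot)$ has compact convex values and is Lipschitz near $x$, and $v\in F(t,x)$, then

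$$
\operatorname{co}\{q\mid(q,p)\in N_{\operatorname{Gr}F(t,\cdot)}(x,v)\}\subset\operatorname{co}\{-q\mid(q,v)\in\partial_{x,p}H(t,x,p)\}. \tag{1}
$$

These results prompt two questions.

- For exactly which norms must a local minimizer satisfy the Hamiltonian inclusion?
- The conclusions of Thm. 1.1 involve $F$ only through $H$. Is it enough to assume regularity of $H$?

This paper answers the first question for lower semicontinuous norms between the uniform norm and a weighted Lipschitz norm, and shows that (H1)–(H3) suffice for the second. The theorems are stated in Section 2. Section 3 contains the counter-example and treats the Zygmund norm. The necessary conditions are proved in Sections 4–6.

**Notation:** $\mathbb B$ is the closed unit ball, $d_D$ is the distance function of a set $D$, and $\|\cdot\|_s$ is the $L^s$ norm. We put $Iu(t)=\int_0^tu$. The symbols $\partial$ and $N$ denote the limiting subdifferential and the limiting normal cone [17], and $\bar\partial$ denotes Clarke's generalized gradient [5].

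## 2 The Hamiltonian Inclusion for Narrow Norms

Let $W_m$ be the space of absolutely continuous arcs in $\mathbb R^n$ for which

$$
\|x\|_{W_m}=|x(0)|+\|\dot x/m\|_\infty<\infty .
$$

It contains every $F$-trajectory that is uniformly within $\epsilon$ of $\bar x$.

**Definition.** A norm $\|\cdot\|_*$ on $W_m$ is *admissible* if:

**(N1):** $\|x\|_\infty\le\|x\|_*\le K\|x\|_{W_m}$ for some constant $K$;

**(N2):** $\|x\|_*\le\liminf_i\|x_i\|_*$ whenever $x_i\to x$ uniformly and $\sup_i\|x_i\|_{W_m}<\infty$.

It is *narrow* if, for each non-zero $w\in L^1([0,1];\mathbb R^n)$ with $|w|\le m$, there are measurable functions $\sigma_j:[0,1]\to[-1,1]$ such that

$$
\|I(\sigma_jw)\|_*\to0\qquad\text{and}\qquad\inf_j\|\sigma_jw\|_1>0. \tag{2}
$$

We call $\bar x$ a *$*$-local minimizer* if, for some $\delta>0$, we have $g(Ex)\ge g(E\bar x)$ for all feasible $F$-trajectories $x\in W_m$ with $\|x-\bar x\|_*\le\delta$.

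The $L^\infty$ and $W^{1,1}$ norms are admissible. The first is narrow, as one sees by taking Rademacher functions for the $\sigma_j$. The second is not. The terminology comes from the narrow operators of Plichko and Popov (see [15] and Lemma 4.3 below).

**Theorem 2.1** *(Hamiltonian Inclusion for Narrow Norms). Assume (H1)–(H3). Let $\|\cdot\|_*$ be admissible and narrow, and let $\bar x$ be a $*$-local minimizer for (P). Then some multiplier satisfies (HI). The multiplier can be chosen to satisfy (PC) in each of the following cases:*

*(a): $\bar x$ is normal. In this case we may take $\lambda=1$.*

*(b): Every point in some neighbourhood of $E\bar x$ has a unique nearest point in $C$.*

**Theorem 2.2** *(Characterization). Let $\|\cdot\|_*$ be an admissible norm on $W_m$. Extend it to arcs $(x,z)$ in $\mathbb R^n\times\mathbb R$ by the formula $\|x\|_*+\|z\|_\infty$. The following are equivalent:*

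*(i): $\|\cdot\|_*$ is narrow.*

*(ii): For every problem (P) in $\mathbb R^{n+1}$, each local minimizer for the extended norm at which (H1)–(H3) hold has a multiplier satisfying (HI).*

*If (i) fails, then (ii) fails at a normal minimizer of a problem that satisfies (L), with $g$ linear, $C$ convex, and at most three velocities at each point.*

**Remarks**

(a): Thm. 2.1 contains Thm. 1.1 and enlarges its scope in two ways. It admits local minimizers to which neither Thm. 1.1 nor Thm. 1.2 applies (Prop. 3.2). It also imposes regularity only on $\operatorname{co}F$. For example, $F(t,x)$ may be any closed set lying between the extreme points of a bounded, measurable, Lipschitz, convex valued multifunction and that multifunction itself.

(b): Case (b) covers closed convex sets and $C^2$ manifolds. For such endpoint constraints it removes the normality hypothesis, a question raised in [18, Section 4]. We do not address the removal of normality for arbitrary closed $C$.

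(c): The link between normality and relaxation goes back to Warga [20]; see also [9], [14], [18]. In place of Stegall's theorem, used in [6] and [18], we use the Baire category method of Cellina [3] and De Blasi and Pianigiani [7], [8] (see also [2]), in Kirchheim's formulation by points of continuity [12]. The additional work here consists in running that method in an arbitrary narrow norm while meeting the endpoint constraint exactly.

## 3 Examples

### 3.1 A counter-example for every norm that is not narrow

The construction adapts Vinter's example [18], including its use of the function $\min\{z,0\}$.

**Proof of Thm. 2.2, assuming Thm. 2.1.** Suppose (i) holds. The extended norm is admissible, so it suffices to show that it is narrow. Take a non-zero field $(w,w')$ bounded by $m$. If $w=0$, use Rademacher functions. Otherwise take $\sigma_j$ as in (2), vanishing where $w$ does. Any weak\* cluster point $\sigma$ satisfies $I(\sigma w)=0$, and so is zero. Hence $\sigma_j\to0$ weak\*, and $I(\sigma_jw')\to0$ uniformly, as required.

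Suppose (i) fails, and take a non-zero $w$ for which (2) is impossible. After scaling, $|w|\le m/2$. Put $a(t)=|w(t)|$ and $A=\int_0^1a>0$. There is $\delta>0$ such that

$$
|\sigma|\le1,\quad\|I(\sigma w)\|_*\le\delta\quad\Longrightarrow\quad\|\sigma w\|_1\le A/2. \tag{3}
$$

Consider the problem

$$
\begin{cases}\text{Minimize } e^{A/2}z(0)-z(1)\text{ subject to}\\ (\dot x,\dot z)\in\{(w(t),a(t)z),\ (-w(t),a(t)z),\ (0,a(t)\min\{z,0\})\},\\ x(0)=0,\quad z(0)\ge0.\end{cases}
$$

It satisfies (H1)–(H3) and (L) at the zero trajectory, with $\epsilon=1$.

Along a feasible trajectory we have $|\dot z|\le a|z|$, so $z\ge0$. Therefore $\dot x=\sigma w$ and $\dot z=|\sigma|az$ for a measurable $\sigma$ with values in $\{-1,0,1\}$. The cost is

$$
z(0)\big(e^{A/2}-e^{\|\sigma w\|_1}\big).
$$

By (3), the zero trajectory is a local minimizer for the extended norm.

Suppose that a multiplier $(\lambda,(p,r))$ satisfies (HI). Condition (T) gives

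$$
p(1)=0,\qquad r(1)=\lambda,\qquad r(0)\le\lambda e^{A/2}.
$$

The inclusion (HI) gives $\dot p=0$ and $|\dot r|\le a|r|$. If $\lambda=0$, then $(p,r)=0$, which is excluded. Thus the trajectory is normal, $\lambda>0$, and $r>0$ throughout. But for $r>0$,

$$
H(t,x,z,p,r)=|p\cdot w(t)|+r\,a(t)z.
$$

So $\dot r=-ar$ and $r(0)=\lambda e^A>\lambda e^{A/2}$, a contradiction. ∎

### 3.2 The Zygmund norm

In this subsection $m$ is constant. Define

$$
\omega_h(u)=\sup_{h\le t\le1-h}\frac1h\Big|\int_t^{t+h}u-\int_{t-h}^tu\Big|,\qquad \|x\|_Z=\|x\|_\infty+\sup_{0<h\le1/2}\omega_h(\dot x).
$$

The last term is the supremum of $|x(t+h)-2x(t)+x(t-h)|/h$. It scales like the Lipschitz seminorm, and it equals $2$ for every sawtooth with slopes $\pm1$, however fine. Ordinary chattering is therefore not small in this norm.

**Proposition 3.1.** *For constant $m$, the Zygmund norm is admissible and narrow.*

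**Proof.** (N1) follows from $\omega_h(u)\le2\|u\|_\infty$. (N2) holds because each second difference is continuous under uniform convergence.

Take a bounded $w\ne0$. A theorem of Wolff [21] states that, for each bounded measurable function $\varphi$ on the circle, there is a non-zero $q\in H^\infty\cap VMO$ with $q\varphi\in VMO$. Here $VMO$ is the space of functions of vanishing mean oscillation. Such a $q$ is non-zero a.e., and $L^\infty\cap VMO$ is an algebra closed under conjugation. Apply the theorem to each component of $w$, and let $\chi$ be the product of the resulting functions $|q|^2$, scaled so that $0<\chi\le1$ a.e. Then $f=\chi w$ is non-zero and belongs to $VMO$. Consequently

$$
\omega_h(sf)\to0\ \text{ as } h\to0,\quad\text{for every continuous } s:[0,1]\to\mathbb R. \tag{4}
$$

We now accumulate small oscillations at separated scales, in the spirit of Kahane [11]. Fix $0<\eta\le1/2$, set $s_0=0$ and $h_0=1$, and define

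$$
d_j(t)=\eta\,(1-s_j(t)^2)\cos(N_jt),\qquad s_{j+1}=s_j+d_j .
$$

Inductively, $|s_j|<1$. By the Riemann–Lebesgue lemma we can choose $N_j$ so large that

$$
\|I(d_jf)\|_\infty\le2^{-j}\eta h_j,\qquad \int s_{j+1}^2|f|\ge\int s_j^2|f|+\frac{\eta^2}4\int(1-s_j^2)^2|f|. \tag{5}
$$

Then use (4) to choose $h_{j+1}\in(0,h_j)$ with $\omega_h(d_jf)\le2^{-j}\eta$ for $h\le h_{j+1}$.

By (5), $\omega_h(d_jf)\le4\cdot2^{-j}\eta$ for $h\ge h_j$. Each $h$ belongs to at most one of the intervals $(h_{j+1},h_j)$, and for that index $\omega_h(d_jf)\le2m\eta$. Summing,

$$
\|I(s_jf)\|_Z\le(10+2m)\eta\qquad\text{for all } j.
$$

The second inequality in (5) forces $\int(1-s_j^2)^2|f|\to0$, so $\|s_jf\|_1\to\|f\|_1>0$. Taking $\sigma=s_j\chi$ with $j$ large, and letting $\eta\to0$, we obtain (2). ∎

**Proposition 3.2.** *The zero trajectory is a local minimizer in the Zygmund norm, but not a $W^{1,1}$ local minimizer, for the problem*

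$$
\begin{cases}\text{Minimize } x_3(1)-\tfrac12x_2(1)^2\text{ subject to}\\ \dot x_1\in\{-1,0,1\},\quad\dot x_2=0,\quad\dot x_3=\big|x_1-(x_2-|t-\tfrac12|)^+\big|,\\ x_1(0)=x_3(0)=0,\quad x_2(0)\ge0.\end{cases}
$$

**Proof.** Write $x_2\equiv\alpha$ and $\psi(t)=(\alpha-|t-\frac12|)^+$. For small $\alpha>0$, the feasible trajectory $(\psi,\alpha,0)$ has negative cost and $W^{1,1}$ norm $3\alpha$.

Now take a feasible trajectory with $\|x\|_Z\le1/6$. If $\alpha=0$, its cost is non-negative. Otherwise put $e=x_1-\psi$ and $h=2\alpha$. For $|t-\frac12|\le\alpha$ we have $t\pm h\in[0,1]$ and $\psi(t\pm h)=0$, so

$$
2\psi(t)\le|e(t+h)|+2|e(t)|+|e(t-h)|+h/6 .
$$

Integration over these $t$ gives $2\alpha^2\le2\|e\|_1+\frac23\alpha^2$. Hence $x_3(1)=\|e\|_1\ge\frac23\alpha^2$, and the cost is again non-negative. ∎

This problem satisfies (H1)–(H3) with constant $m$, so Thm. 2.1 applies to it.

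## 4 Preliminary Lemmas

Throughout Sections 4–6, (H1)–(H3) hold and $\|\cdot\|_*$ is admissible and narrow.

We may assume that $m$ is constant. Indeed, the change of time variable $t\mapsto\int_0^tm\big/\int_0^1m$ achieves this and, when the norm is transported with it, preserves all hypotheses and conclusions. We may also assume that (H2) and (H3) hold for all $x,x'$, by composing $F(t,\cdot)$ with the projection onto $\bar x(t)+\epsilon\mathbb B$. Write

$$
\|x\|_{1,\infty}=|x(0)|+\|\dot x\|_\infty,\qquad\|x\|_{1,2}^2=|x(0)|^2+\|\dot x\|_2^2 .
$$

Then $\|x\|_*\le K\|x\|_{1,\infty}$ and $\|x\|_\infty\le\sqrt2\|x\|_{1,2}$.

The multifunction $G=\operatorname{co}F$ has support function $H$. It therefore has compact convex values in $m\mathbb B$, is measurable in $t$, and is $m$-Lipschitz in $x$. Let $\mathcal R$ be the set of $G$-trajectories. Call $x\in\mathcal R$ *extreme* if $\dot x(t)$ is an extreme point of $G(t,x(t))$ a.e. Every extreme trajectory is an $F$-trajectory.

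For $x\in\mathcal R$ define

$$
\mathcal W(x)=\{w\text{ measurable}\mid\dot x(t)\pm w(t)\in G(t,x(t))\text{ a.e.}\},\qquad\gamma(x)=\max_{w\in\mathcal W(x)}\Big|\int_0^1w\Big| .
$$

Elements of $\mathcal W(x)$ satisfy $|w|\le m$. By convexity, the relation $u(t)\in G(t,x(t))$ a.e. is preserved under uniform convergence of $x$ and weak convergence of $u$. Thus the maximum exists and, for the uniform norm, $\mathcal R$ is closed and $\gamma$ is upper semicontinuous. By measurable selection, $x$ is extreme exactly when $\mathcal W(x)=\{0\}$. Since the sign of $w$ can be changed on any measurable set, this is equivalent to $\gamma(x)=0$.

The first lemma is a form of Filippov's iteration.

**Lemma 4.1.** *Let $\Gamma(t,x)$ be a bounded multifunction with non-empty compact convex values, measurable in $t$ and $k$-Lipschitz in $x$. There is a map $\Pi_\Gamma$ from $W^{1,\infty}$ to the $\Gamma$-trajectories, continuous for $\|\cdot\|_{1,\infty}$, such that*

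$$
\|\Pi_\Gamma x-x\|_{1,\infty}\le e^k\|\Delta\|_\infty,\qquad\|\Pi_\Gamma x-x\|_\infty\le e^k\|\Delta\|_1,
$$

*where $\Delta(t)=d_{\Gamma(t,x(t))}(\dot x(t))$.*

**Proof.** Put $x_0=x$. Let $x_{j+1}(0)=x(0)$, and let $\dot x_{j+1}(t)$ be the projection of $\dot x_j(t)$ onto $\Gamma(t,x_j(t))$. Then $|\dot x_1-\dot x_0|=\Delta$ and $|\dot x_{j+1}-\dot x_j|\le k|x_j-x_{j-1}|$ for $j\ge1$. By induction,

$$
|\dot x_{j+1}(t)-\dot x_j(t)|\le\|\Delta\|_\infty\frac{(kt)^j}{j!},\qquad|x_{j+1}(t)-x_j(t)|\le\|\Delta\|_1\frac{(kt)^j}{j!}.
$$

The limit $\Pi_\Gamma x$ is a $\Gamma$-trajectory satisfying the estimates. The projection of a point onto a compact convex set depends uniformly continuously on the point and the set, as long as both remain in a fixed ball. So each map $x\mapsto x_j$ is continuous in $W^{1,\infty}$. These maps converge locally uniformly, and hence $\Pi_\Gamma$ is continuous. ∎

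We next truncate $G$ (compare [13]). For $y\in\mathcal R$ and $r>0$, let $\hat x$ be the projection of $x$ onto $y(t)+r\mathbb B$, and set

$$
G_{y,r}(t,x)=G(t,\hat x)\cap(\dot y(t)+2mr\mathbb B).
$$

This multifunction is measurable in $t$. For every $G_{y,r}$-trajectory $x$,

$$
\|x-y\|_\infty\le r\quad\Longrightarrow\quad x\in\mathcal R\ \text{ and }\ \|x-y\|_{1,\infty}\le(1+2m)r. \tag{6}
$$

**Lemma 4.2.** *$G_{y,r}$ has non-empty values and is $4m$-Lipschitz in $x$.*

**Proof.** Each set $G(t,\hat x')$ contains a point $v_0$ with $|v_0-\dot y(t)|\le mr$. Given $v\in G_{y,r}(t,x)$, put $e=m|x-x'|$ and choose $v'\in G(t,\hat x')$ with $|v-v'|\le e$. Let $\theta=e/(e+mr)$ and $v''=(1-\theta)v'+\theta v_0$. Then

$$
|v''-\dot y(t)|\le(1-\theta)(2mr+e)+\theta mr=2mr,\qquad|v''-v|\le e+3mr\theta\le4e.\qquad∎
$$

**Lemma 4.3.** *(a): Let $\mathcal X$ be a non-empty, uniformly closed set of $m$-Lipschitz arcs. The map $x\mapsto\dot x$, from $(\mathcal X,\|\cdot\|_*)$ to $L^2$, is continuous at a dense set of points.*

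*(b): For each measurable $w$ with $|w|\le m$ and each $\tau>0$, there is a measurable $\sigma:[0,1]\to\{-1,1\}$ with $\|I(\sigma w)\|_*\le\tau$.*

**Proof.** (a): A $*$-Cauchy sequence in $\mathcal X$ has a uniform limit in $\mathcal X$, and by (N2) it converges to this limit in $\|\cdot\|_*$. So $\mathcal X$ is complete. Convergence in $\mathcal X$ implies weak $L^2$ convergence of the velocities. The function $x\mapsto\|\dot x\|_2$ is therefore lower semicontinuous, and Baire's theorem shows that it is continuous at a dense set of points. At these points, weak convergence and convergence of the norms together give strong convergence.

(b): Take $\mathcal X=\{I(\sigma w)\mid|\sigma|\le1\}$, which is uniformly closed by weak\* compactness. Let $I(\sigma w)$ be a point of continuity of norm at most $\tau$. If $w'=(1-|\sigma|)w$ were non-zero, we could apply (2) to $w'$, and the arcs $I(\sigma w+\sigma_jw')\in\mathcal X$ would contradict continuity. So $|\sigma|=1$ a.e. where $w\ne0$. Set $\sigma=1$ elsewhere. ∎

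The last lemma produces abnormal multipliers. For $x\in W^{1,2}$ and $c\in\mathbb R^{2n}$, define the Lipschitz function

$$
R_{y,r}(x,c)=\Big(\int_0^1d_{G_{y,r}(t,x(t))}(\dot x(t))^2\,dt+|Ex-c|^2\Big)^{1/2}.
$$

**Lemma 4.4.** *Let $y_i\in\mathcal R$ converge uniformly to $\bar x$, let $0<r_i\to0$, and let $\|x_i-y_i\|_{1,2}=o(r_i)$. Suppose that $R_i:=R_{y_i,r_i}(x_i,c_i)>0$, and that there are $\zeta_i\in\bar\partial_xR_{y_i,r_i}(x_i,c_i)$ with $\|\zeta_i\|\to0$. Then, along a subsequence,*

$$
\nu_i:=(Ex_i-c_i)/R_i\to(p(0),-p(1))
$$

*for a non-zero absolutely continuous $p$ satisfying (HI). If $\dot y_i\to\dot{\bar x}$ a.e., then $p$ satisfies (PC).*

**Proof.** First fix $i$ and $t$. Write $\Gamma=G_{y_i,r_i}(t,\cdot)$ and $L(x,v)=\frac12d_{\Gamma(x)}(v)^2$. Let $u$ be the projection of $v$ onto $\Gamma(x)$ and let $\pi=v-u$. Both are continuous in $(x,v)$.

At a point of differentiability, $\nabla L=(q,\pi)$ with $|q|\le4m|\pi|$. Moreover, $L(x',u'+\pi)\le L(x,v)$ for all $(x',u')\in\operatorname{Gr}\Gamma$. Hence $(q,\pi)$ is a Fréchet normal to $\operatorname{Gr}\Gamma$ at $(x,u)$. Taking limits of gradients and then convex hulls, we find that at every point

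$$
\bar\partial L(x,v)\subset\operatorname{co}\{q\mid(q,\pi)\in N_{\operatorname{Gr}\Gamma}(x,u),\ |q|\le4m|\pi|\}\times\{\pi\}.
$$

These generalized gradients grow at most linearly, uniformly in $t$. Generalized gradients of $\int L$ on $L^2$ are therefore given by measurable selections of $\bar\partial L$ [5, Thm. 2.7.5].

Let $u_i(t)$ be the projection of $\dot x_i(t)$ onto $G_{y_i,r_i}(t,x_i(t))$, and put $\pi_i=(\dot x_i-u_i)/R_i$. By the chain rule there are measurable $q_i$, with $|q_i|\le4m|\pi_i|$, such that

$$
q_i(t)\in\operatorname{co}\{q\mid(q,\pi_i(t))\in N_{\operatorname{Gr}G_{y_i,r_i}(t,\cdot)}(x_i(t),u_i(t))\}\quad\text{a.e.}, \tag{7}
$$

$$
\langle\zeta_i,h\rangle=\int_0^1(q_i\cdot h+\pi_i\cdot\dot h)\,dt+\nu_i\cdot Eh\qquad\text{for all }h\in W^{1,2}.
$$

By construction, $\|\pi_i\|_2^2+|\nu_i|^2=1$. Write $\nu_i=(\nu_i^0,\nu_i^1)$ and set $p_i(t)=-\nu_i^1-\int_t^1q_i$. Integration by parts gives

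$$
\langle\zeta_i,h\rangle=\int_0^1(\pi_i-p_i)\cdot\dot h\,dt+(\nu_i^0-p_i(0))\cdot h(0).
$$

Thus $\|\pi_i-p_i\|_2\to0$ and $\nu_i^0-p_i(0)\to0$. Along a subsequence, $p_i\to p$ uniformly, $q_i\to\dot p$ weakly in $L^2$, $\pi_i\to p$ in $L^2$ and a.e., and $\nu_i\to(p(0),-p(1))$. The normalization shows that $p\ne0$.

Since $|\dot x_i-u_i|\le|\dot x_i-\dot y_i|+4m|x_i-y_i|$, we have $\|u_i-\dot y_i\|_2=o(r_i)$. After a further extraction, $|u_i-\dot y_i|/r_i\to0$ a.e. Also $\|x_i-y_i\|_\infty/r_i\to0$. So for a.e. $t$ and all sufficiently large $i$, depending on $t$, the graph in (7) coincides with $\operatorname{Gr}G(t,\cdot)$ near $(x_i(t),u_i(t))$. Then (1) gives

$$
-q_i(t)\in\operatorname{co}\{q\mid(q,u_i(t))\in\partial_{x,p}H(t,x_i(t),\pi_i(t))\}. \tag{8}
$$

Now $(q_i,u_i)\to(\dot p,\dot{\bar x})$ weakly. By Mazur's lemma, suitable convex combinations of the tails of this sequence converge a.e. For fixed $t$, the multifunction $\operatorname{co}\partial_{x,p}H$ is locally bounded and has closed graph, so (8) yields (HI). By Carathéodory's theorem, the right side of (8) has the same two properties as a multifunction of $(x_i(t),u_i(t),\pi_i(t))$. If $\dot y_i\to\dot{\bar x}$ a.e., then $u_i\to\dot{\bar x}$ a.e., and (8) yields (PC). ∎

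## 5 Relaxation Under a Normality Hypothesis

**Proposition 5.1.** *Suppose that $\bar x$ is normal. There is $\delta_0>0$ such that every feasible $y\in\mathcal R$ with $\|y-\bar x\|_\infty<\delta_0$ is a $\|\cdot\|_*$-limit of feasible extreme trajectories.*

**Proof.** *Step 1.* We claim that there are $\delta_0,M>0$ such that, for each $y\in\mathcal R$ with $\|y-\bar x\|_\infty<\delta_0$, some feasible $x\in\mathcal R$ satisfies

$$
\|x-y\|_{1,\infty}\le M\,d_C(Ey). \tag{9}
$$

Suppose not. Then for each $i\ge2$ there is $y_i\in\mathcal R$, with $\|y_i-\bar x\|_\infty<i^{-3}$, for which this fails with $M=(1+2m)i^2$. Put $\rho_i=d_C(Ey_i)>0$ and $r_i=i^2\rho_i$. Note that $r_i\to0$.

Let $c_i'$ be a nearest point to $Ey_i$ in $C$, so that $R_{y_i,r_i}(y_i,c_i')=\rho_i$. Ekeland's principle on $W^{1,2}\times C$ gives a point $(x_i,c_i)$, within distance $i\rho_i$ of $(y_i,c_i')$, which minimizes

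$$
R_{y_i,r_i}(x,c)+i^{-1}\big(\|x-x_i\|_{1,2}+|c-c_i|\big).
$$

We have $\|x_i-y_i\|_{1,2}\le r_i/i$, and so $\|x_i-y_i\|_\infty\le r_i$. By (6) and the choice of $y_i$, the value $R_{y_i,r_i}(x_i,c_i)$ cannot be zero.

Minimality in $x$ provides a generalized gradient of norm at most $1/i$. Minimality in $c$ gives $\nu_i\in N_C(c_i)+i^{-1}\mathbb B$. Since $c_i\to E\bar x$, Lemma 4.4 produces a multiplier with $\lambda=0$ satisfying (HI). This contradicts normality.

*Step 2.* Apply Lemma 4.3(a) to the set $\mathcal X$ of feasible elements of $\mathcal R$. It suffices to show that each point of continuity $x$ with $\|x-\bar x\|_\infty<\delta_0$ is extreme.

Otherwise take a non-zero $w\in\mathcal W(x)$, take $\sigma_j$ as in (2), and put $z_j=x+I(\sigma_jw)$. Then $\dot z_j(t)\in G(t,x(t))$, so

$$
d_{G(t,z_j(t))}(\dot z_j(t))\le m\|z_j-x\|_\infty\to0 .
$$

Lemma 4.1 followed by (9) gives $x_j\in\mathcal X$ with $\|x_j-z_j\|_{1,\infty}\to0$. Hence $\|x_j-x\|_*\to0$, whereas $\|\dot x_j-\dot x\|_1\not\to0$. This contradicts continuity at $x$. ∎

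## 6 Endpoint Sets with Unique Nearest Points

For case (b) we meet the endpoint constraint by means of Brouwer's theorem. This requires extreme approximations that depend continuously on a parameter. Let $B\subset\mathbb R^d$ be a closed ball. By a *family* we mean a map $\xi\mapsto x_\xi$ from $B$ to $\mathcal R$ that is continuous for $\|\cdot\|_{1,\infty}$.

**Lemma 6.1.** *Given a family $(x_\xi)$ and $\eta>0$, there are extreme trajectories $z_\xi$, continuous in $\xi$ for the uniform norm, such that $\|z_\xi-x_\xi\|_*\le\eta$ for all $\xi\in B$.*

**Proof.** Fix $a>0$ and let $A=\{x\in\mathcal R\mid\gamma(x)\ge a\}$. This set is uniformly closed. We first show that every family can be approximated, in the norm $\sup_\xi\|\cdot\|_*$, by families that avoid $A$.

For a family that meets $A$, define

$$
\mu=\min\{\|\dot x_\xi\|_2^2\mid x_\xi\in A\}\le m^2 .
$$

Set

$$
\theta=\frac{e^{-m}}{8(1+m)},\qquad b=\frac{\theta^2a^2}{2(d+1)}.
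$$

It suffices to find an arbitrarily close family that either avoids $A$ or has its value of $\mu$ larger by at least $b$. Indeed, the second alternative can occur at most $m^2/b$ times in succession.

*The perturbation.* Let $\ell(\xi)$ be the $\|\cdot\|_{1,\infty}$-distance from $x_\xi$ to $A$. For $\beta>0$, put $D_\beta=\{\xi\mid\ell(\xi)\le\beta\}$. Take a finite continuous partition of unity $(\phi_j)$ on $B$, with at most $d+1$ members non-zero at any point, such that $x_\xi$ varies by less than $\beta/2$ in $\|\cdot\|_{1,\infty}$ on each support. The barycentric coordinates of a fine triangulation of $\mathbb R^d$ have these properties.

Retain only those $\phi_j$ whose support meets $D_\beta$. For each of them, choose $y_j\in A$ with $\|x_\xi-y_j\|_{1,\infty}\le2\beta$ on the support, and choose $w_j\in\mathcal W(y_j)$ with $\|w_j\|_2\ge a$.

Let $\tau>0$. By Lemma 4.3(b) we can choose signs $\sigma_j$ successively so that the functions $u_j=\sigma_jw_j$ satisfy

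$$
\|Iu_j\|_*\le\tau,\qquad|\langle u_j,u_l\rangle_{L^2}|\le\tau\quad(l<j).
$$

The second requirement can be met because uniformly bounded functions tend weakly to zero when their primitives tend uniformly to zero. Define

$$
v_\xi=\theta\sum_j\phi_j(\xi)u_j,\qquad x'_\xi=\Pi_G(x_\xi+Iv_\xi),\qquad e_\xi=x'_\xi-x_\xi-Iv_\xi .
$$

Then $(x'_\xi)$ is a family, and $\|Iv_\xi\|_*\le\tau$.

For $\xi$ in the support of $\phi_j$, the distance from $\dot x_\xi+u_j$ to $G(t,x_\xi)$ is at most $2\beta(1+m)$. By convexity of the distance function, the distance from $\dot x_\xi+v_\xi$ to $G(t,x_\xi)$ is at most $2\theta\beta(1+m)$, for every $\xi$. So for small $\tau$, Lemma 4.1 gives

$$
\|e_\xi\|_{1,\infty}\le\beta/4+me^m\tau\le\beta/2,\qquad\|x'_\xi-x_\xi\|_*\le\tau+K\beta/2 .
$$

*Parameters outside $D_\beta$.* The set

$$
\{x_\xi+e\mid\ell(\xi)\ge\beta,\ \|e\|_{1,\infty}\le\beta/2\}
$$

is compact in the uniform norm, disjoint from $A$, and independent of $\tau$. If $\xi\notin D_\beta$, then $x'_\xi$ is within uniform distance $\tau$ of this set. Hence, for small $\tau$, we have $x'_\xi\notin A$ for all $\xi\notin D_\beta$.

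*Parameters in $D_\beta$.* Here the retained functions satisfy $\sum\phi_j=1$, so $\sum\phi_j^2\ge1/(d+1)$ and $\|v_\xi\|_2^2\ge2b-\tau$. The set $\{\dot x_\xi\}$ is compact in $L^2$, so $\langle\dot x_\xi,v_\xi\rangle\to0$ uniformly in $\xi$ as $\tau\to0$. Since $\|\dot x_\xi+v_\xi\|_2\le2m$, it follows that

$$
\|\dot x'_\xi\|_2^2\ge\|\dot x_\xi\|_2^2+2b-2m\beta-o(1)\qquad(\tau\to0),
$$

uniformly on $D_\beta$. As $\beta\downarrow0$, the compact sets $D_\beta$ decrease to $\{\xi\mid x_\xi\in A\}$, so $\min_{D_\beta}\|\dot x_\xi\|_2^2\to\mu$. Choosing first $\beta$ and then $\tau$ small, we obtain $\|\dot x'_\xi\|_2^2\ge\mu+b$ on $D_\beta$. This proves the approximation statement.

*Conclusion.* Apply that statement successively with $a=1,\frac12,\frac13,\dots$. At stage $k$ the family has positive uniform distance from $\{\gamma\ge1/k\}$. Make the sum of all later changes smaller than this distance, and the sum of all changes smaller than $\eta$. The families then converge in the uniform norm, uniformly in $\xi$, to trajectories $z_\xi\in\mathcal R$ with $\gamma(z_\xi)=0$. The required estimate follows from (N2). ∎

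**Proposition 6.2.** *Suppose that $C$ is as in Thm. 2.1(b), and that no multiplier with $\lambda=0$ satisfies (PC). There is $\kappa>0$ such that every feasible $y\in\mathcal R$ with $\|y-\bar x\|_{1,\infty}\le\kappa$ is a $\|\cdot\|_*$-limit of feasible extreme trajectories.*

**Proof.** On an open neighbourhood $U$ of $E\bar x$, the nearest point map $P$ onto $C$ is single valued, and hence continuous. On $U$, the function $\frac12d_C^2$ is continuously differentiable, with gradient $z-Pz\in N_C(Pz)$. Define

$$
S(x,\xi)=\Big(\int_0^1d_{G_{y,r}(t,x(t))}(\dot x(t))^2\,dt+d_C(Ex-\xi)^2\Big)^{1/2}.
$$

*Step 1.* We claim that there is $\kappa\in(0,\frac12]$, with $E\bar x+5\kappa\mathbb B\subset U$, such that all elements of $\bar\partial_xS(x,\xi)$ have norm greater than $\kappa$ whenever $y\in\mathcal R$ and

$$
\|y-\bar x\|_{1,\infty}\le\kappa,\quad0<r\le\kappa,\quad\|x-y\|_{1,2}\le\kappa r,\quad|\xi|\le\kappa,\quad S(x,\xi)>0 .
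$$

At such a point put $c=\xi+P(Ex-\xi)$. The functions $S(\cdot,\xi)^2$ and $R_{y,r}(\cdot,c)^2$ differ by a $C^1$ function that vanishes, with its derivative, at $x$. Hence $\bar\partial_xS(x,\xi)=\bar\partial_xR_{y,r}(x,c)$. Also $Ex-c\in N_C(P(Ex-\xi))$.

If the claim failed for $\kappa=1/i$ and all large $i$, Lemma 4.4 would therefore give a multiplier with $\lambda=0$ satisfying (PC). This is excluded.

*Step 2.* Fix a feasible $y$ as in the statement and $0<r\le\kappa$. Put $\rho=\kappa^2r/2$ and $B=\rho\mathbb B\subset\mathbb R^{2n}$. We use a pseudo-gradient flow, as in [4], on

$$
\Omega=\{x\mid\|x-y\|_{1,2}<\kappa r\}\times B .
$$

Let $S^\circ(x,\xi;h)$ denote the generalized directional derivative with respect to $x$. It is convex in $h$. Where $S>0$ it is upper semicontinuous in $(x,\xi)$, because $\xi$ enters $S^2$ only through a $C^1$ term. By Step 1 and separation, each point of $\Omega\cap\{S>0\}$ has a neighbourhood on which $S^\circ(\cdot\,;h)<-\kappa$ for some fixed unit vector $h$. A locally finite, locally Lipschitz partition of unity now gives a locally Lipschitz field $V$ on $\Omega\cap\{S>0\}$ with

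$$
\|V\|_{1,2}\le1,\qquad S^\circ(x,\xi;V(x,\xi))\le-\kappa .
$$

For $\alpha>0$ and $\xi\in B$, consider the differential equation in $W^{1,2}$

$$
\frac{dX}{ds}=\kappa^{-1}(S(X,\xi)-\alpha)^+\,V(X,\xi),\qquad X(0)=y,
$$

whose right side is taken to be zero where $S\le\alpha$. The right side is locally Lipschitz on $\Omega$. Along a solution, $dS/ds\le-(S-\alpha)^+$ a.e. Since $S(y,\xi)\le\rho$, we obtain $(S-\alpha)^+\le\rho e^{-s}$.

The solution therefore has length at most $\rho/\kappa=\kappa r/2$. It exists for all $s\ge0$ and depends continuously on $\xi$. Evaluating it at a sufficiently large $s$, we obtain a continuous map $\xi\mapsto X_\xi\in W^{1,2}$ with

$$
S(X_\xi,\xi)\le2\alpha,\qquad\|X_\xi-y\|_{1,2}\le r/4 .
$$

*Step 3.* Lipschitz arcs are dense in $W^{1,2}$. Using a finite partition of unity on $B$, we may replace $X_\xi$ by a map $\tilde X_\xi$ that is continuous into $W^{1,\infty}$ and satisfies

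$$
S(\tilde X_\xi,\xi)\le3\alpha,\qquad\|\tilde X_\xi-y\|_\infty\le r/2 .
$$

Put $x_\xi=\Pi_{G_{y,r}}\tilde X_\xi$. Lemmas 4.1 and 4.2 give $\|x_\xi-\tilde X_\xi\|_\infty\le3e^{4m}\alpha$. If $\alpha$ is small enough, (6) shows that $(x_\xi)$ is a family with

$$
\|x_\xi-y\|_{1,\infty}\le(1+2m)r,\qquad d_C(Ex_\xi-\xi)\le\rho/2 .
$$

Apply Lemma 6.1 with $\eta=\rho/4$. The resulting extreme trajectories satisfy $Ez_\xi-\xi\in U$ and $d_C(Ez_\xi-\xi)\le\rho$. Thus

$$
\xi\mapsto P(Ez_\xi-\xi)-(Ez_\xi-\xi)
$$

maps $B$ continuously into itself. By Brouwer's theorem it has a fixed point $\xi$. At this point $Ez_\xi=P(Ez_\xi-\xi)\in C$, so $z_\xi$ is feasible. Finally,

$$
\|z_\xi-y\|_*\le K(1+2m)r+\rho/4,
$$

and $r$ can be taken arbitrarily small. ∎

**Proof of Thm. 2.1.** Suppose first that the hypotheses of Prop. 5.1 or of Prop. 6.2 hold. Let $y\in\mathcal R$ be feasible, with $\|y-\bar x\|_{1,\infty}$ sufficiently small. Then $y$ lies in the interior of the $*$-ball on which $\bar x$ is minimizing, and it is a $*$-limit of feasible $F$-trajectories. Hence $g(Ey)\ge g(E\bar x)$.

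By (6), for small $r$, the arc $\bar x$ is an $L^\infty$ local minimizer for (P) with $G_{\bar x,r}$ in place of $F$. By Lemma 4.2, Thm. 1.2 applies to this problem. The graphs of $G_{\bar x,r}(t,\cdot)$ and $G(t,\cdot)$ agree near $(\bar x(t),\dot{\bar x}(t))$, and $G$ has Hamiltonian $H$. So (1) shows that the resulting multiplier satisfies (PC), and hence (HI).

If $\bar x$ is normal, this argument applies and gives a multiplier with $\lambda>0$, which proves (a). If $\bar x$ is not normal, (HI) holds with $\lambda=0$ by definition. In case (b), either (PC) holds with $\lambda=0$, or Prop. 6.2 and the argument above apply. ∎

## 7 Discussion

(i): *Extreme velocities.* Assume (H1)–(H3). Let $\bar x$ be a $W^{1,1}$ local minimizer such that $\dot{\bar x}(t)$ is an extreme point of $G(t,\bar x(t))$ a.e. Then some multiplier satisfies (PC), whatever the closed set $C$.

Indeed, suppose that $F$-trajectories $x_i$ converge uniformly to $\bar x$. The projections of $\dot x_i(t)$ onto $G(t,\bar x(t))$ differ from $\dot x_i$ by terms tending to zero in $L^1$, and they converge weakly to $\dot{\bar x}$. Selections of a closed convex valued multifunction that converge weakly in $L^1$ to a selection of its extreme points converge strongly [19]. So $x_i\to\bar x$ in $W^{1,1}$. It follows that $\bar x$ is an $L^\infty$ local minimizer, and Thm. 2.1 gives (HI). Every $(q,v)\in\partial_{x,p}H(t,x,p)$ has $v\in G(t,x)$, so (HI) and (PC) coincide at extreme velocities.

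(ii): *The smallest dimension of a counter-example.* With $n=1$ and the $W^{1,1}$ norm, Section 3.1 gives a planar counter-example to (HI) for $W^{1,1}$ local minimizers. Under (H1), (H2) and (L), there is none in dimension one.

To see this, take the costate of Thm. 1.2, which satisfies $|\dot p|\le m|p|$. If $p\equiv0$, then (PC) holds, because $(0,v)\in\partial_{x,p}H(t,x,0)$ for every $v\in G(t,x)$. Otherwise $p$ never vanishes. The maximum condition then makes $\dot{\bar x}(t)$ an endpoint of the interval $G(t,\bar x(t))$, and (i) applies.

(iii): *Scope.* Props. 5.1 and 6.2 use neither the cost nor the optimality of $\bar x$. They are bang-bang approximation theorems in which the endpoint constraint is met exactly. The proofs use the bound (H2) throughout, so the unbounded velocity sets considered in [10] are not covered. Nor have we treated pathwise state constraints.
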